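# Entanglement of trapped fermions at fixed particle number: the phase transition in the number statistics of β-ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the ground state of $N$ harmonically trapped fermions whose positions form the $\beta$-Gaussian ensemble. Project it on the event that a fixed interval $\mathcal I=[-L,L]$ inside the bulk contains exactly $k$ particles, and let $\bar k$ be the typical value of $k$. We prove that for every $\beta>0$, uniformly in $0\le k\le N$, the Rényi entanglement entropy of fixed order $\alpha>0$ between $\mathcal I$ and its complement is
$$\frac16\Big(1+\frac1\alpha\Big)\ln\frac{N}{1+|k-\bar k|}+O\big((\ln\ln N)^3\big).$$
This includes the von Neumann entropy and determines where equipartition of entanglement among charge sectors breaks down. If the particles to the left and right of $\mathcal I$ are also counted, then, apart from outcomes of superpolynomially small conditional probability, the error can be made independent of $N$ at fixed $\delta=(k-\bar k)/N\neq0$. The entropy then obeys an area law on both sides of the Coulomb gas transition $\delta=0$, and for $\alpha=1$ it diverges there as $\frac13\ln(1/|\delta|)$.

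## I. Introduction

Counting the atoms in a region of a trap is a quantum measurement. Its outcome has a probability, which is the subject of full counting statistics. It also leaves behind a state, in which the region may still be entangled with the rest of the gas. We determine this entanglement for every outcome, however unlikely.

For $\beta\ge1$, the ground state of $N$ fermions in a harmonic trap with pair interaction $\beta(\beta-2)/4(x-x')^2$ satisfies, after a change of length unit [2],
$$|\Psi(x_1,\dots,x_N)|^2=\frac1{Z}\prod_{i<l}|x_i-x_l|^\beta\,e^{-\frac{\beta N}2\sum_i x_i^2}.\tag{1}$$
This is the $\beta$-Gaussian ensemble. The fermions are free only at $\beta=2$. We allow every $\beta>0$.

Marino, Majumdar, Schehr and Vivo [1] studied the number $N_{\mathcal I}$ of particles in $\mathcal I=[-L,L]$, motivated by its relation to entanglement. They found a phase transition in the constrained Coulomb gas. When $N_{\mathcal I}/N$ is moved by $\delta$ from its typical value, the density diverges on one side of each endpoint, and a gap of width of order $|\delta|/\ln(1/|\delta|)$ opens on the other. Their rate function is singular at the transition:
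$$\psi\approx\frac{\pi^2}{4}\frac{\delta^2}{\ln(1/|\delta|)}.\tag{2}$$
Finer predictions for the counting statistics were made in [2], and their circular versions were proved in [3].

For entanglement, conformal field theory predicts an entropy $\frac13\ln N$ [4]. This has been derived for free fermions [5]. Field theory also predicts *equipartition*: to leading order the entropy is the same for all values of $N_{\mathcal I}$ [6]. Corrections near the mean have been computed for free fermions [7], and recent work treats free Fermi and Bose fields [8]. For the interacting Calogero–Sutherland state, the analysis in [9] concerns partitions of the particles and not of space. To our knowledge, no theorem covering all values of $N_{\mathcal I}$ was available, even at $\beta=2$.

We show that the transition of [1] is a transition in entanglement, governed by the logarithm that appears in (2). The proof requires a rigidity estimate for the conditioned gas that is uniform through the transition. It also requires a way to pass from such an estimate to the Schmidt coefficients of an interacting wave function. No replicas are used.

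Several ingredients come from earlier work. Moment bounds from loop equations follow the idea of Bourgade, Mody and Pain [10]. Changes of variables in $\beta$-ensembles were developed in [11]. Logarithmic coordinates and the entropy of coupled oscillators are classical for free fields [4, 12].

Section II states the results. Section III analyzes the conditioned Coulomb gas. Section IV divides the wave function into cells, and Section V computes the entropy. We conclude in Section VI. Two calculations are given in the appendices.

## II. Setting and summary of results

Fix $\beta>0$ and $0<L<\sqrt2$. We call $\pm L$ the *walls* and put
$$\bar k=\frac N\pi\int_{-L}^L\sqrt{2-x^2}\,dx,\qquad \Xi=\frac{N}{1+|k-\bar k|}.$$
For a nonzero Hilbert–Schmidt operator $T$, let
$$S_\alpha(T)=\frac1{1-\alpha}\ln\operatorname{Tr}\varrho^\alpha,\qquad \varrho=\frac{TT^*}{\operatorname{Tr}TT^*},$$
with the usual limits at $\alpha=1$ and $\alpha=\infty$.

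On $\{N_{\mathcal I}=k\}$, regard $|\Psi|$ as the kernel of an operator $T_k$. Its two arguments are the ordered positions inside and outside $\mathcal I$. Then $\varrho$ is the normalized $k$-particle block of the reduced density matrix. The fermionic sign depends only on the outer positions and does not affect it. We write $S_\alpha(k)=S_\alpha(T_k)$.

**Theorem 1.** *For every $\alpha_0>0$ there is $C=C(\beta,L,\alpha_0)$ such that, for all $N\ge20$, $0\le k\le N$ and $\alpha_0\le\alpha\le\infty$,*
$$\Big|S_\alpha(k)-\frac16\Big(1+\frac1\alpha\Big)\ln\Xi\Big|\le C\big(\ln\ln 20\Xi\big)^3+C\ln\ln N .$$

The last term comes from the imbalance $j$, the number of particles to the right of $\mathcal I$ minus the number to its left. A *sector* is the event that both $k$ and $j$ have given values. Let $S_\alpha(k,j)$ be the entropy of the kernel restricted to it. Call a sector *balanced* if
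$$\operatorname{Prob}(j\mid N_{\mathcal I}=k)\ge e^{-\ln^4N}.$$
For each $k$, the other sectors have total conditional probability at most $(N+1)e^{-\ln^4N}$.

**Theorem 2.** *For the same range of parameters, every balanced sector satisfies*
$$\Big|S_\alpha(k,j)-\frac16\Big(1+\frac1\alpha\Big)\ln\Xi\Big|\le C\big(\ln\ln20\Xi\big)^3 .$$

For the von Neumann entropy these results give three regimes.

1. *Equipartition.* $S_1(k)\sim\frac13\ln N$ if and only if $1+|k-\bar k|=N^{o(1)}$.
2. *Intermediate deviations.* If $|k-\bar k|=N^{b+o(1)}$ with $0<b<1$, then $S_1(k)\sim\frac{1-b}3\ln N$.
3. *Macroscopic deviations.* If $(k-\bar k)/N\to\delta\ne0$, then $S_1(k)=O(\ln\ln N)$. In balanced sectors $S_1(k,j)$ stays bounded, and its limit points are $(\frac13+o(1))\ln(1/|\delta|)$ as $\delta\to0$.

The leading terms do not depend on $\beta$, in contrast with the number variance.

**Conventions.** Constants $c,C$ depend only on $\beta,L,\alpha_0$. We take $N$ large, since bounded $N$ is covered by Lemma 9(a). Until the last subsection we work in one sector, with conditional probability $\mathbb P$, expectation $\mathbb E$, and kernel $T$ normalized by $\|T\|_2=1$.

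We write $X\prec Y$ if $\|X/Y\|_{L^r}\le Cr^C$ for all $r\ge2$. This implies $\mathbb P(|X|>\lambda Y)\le Ce^{-\lambda^c}$. The relation is preserved by products. For deterministic $Y$ it is also preserved by sums and integrals, by Minkowski's inequality.

## III. The Coulomb gas in a sector

### A. Two elementary estimates

Let $n(x)=\#\{i:x_i\le x\}$, $M_1=\sum x_i$ and $M_2=\sum x_i^2$.

**Lemma 1.** *We have $\mathbb EM_2\le CN$ and $M_2-\mathbb EM_2\prec1$. If $|f'|\le1$, then $\sum f(x_i)-\mathbb E\sum f(x_i)\prec1$.*

*Proof.* In ordered coordinates a sector is convex, and $-\ln|\Psi|^2$ has Hessian at least $\beta N$. Every 1-Lipschitz function is therefore sub-Gaussian about its mean on the scale $N^{-1/2}$ [13]. This gives the last claim.

Spreading the particles evenly shows that the unnormalized integral of (1) over the sector is at least $e^{-CN^2}$. Since $|x-x'|\le(1+|x|)(1+|x'|)$, the integral over $\{M_2>C'N\}$ is less than half of this for large $C'$. Now apply concentration to $\sqrt{M_2}$. ∎

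**Lemma 2.** *Let $J\subset[-3,3]$ consist of one or two intervals of length $L/N$ with no wall in their interiors. For $\lambda\ge1$ put*
$$\mathcal E_\lambda=\Big\{\sum_l\min\Big(1,\frac1{N\operatorname{dist}(x_l,J)}\Big)\le\lambda\Big\}.$$
*The probability that $\mathcal E_\lambda$ holds and that given intervals $J_1,\dots,J_r\subset J$ contain $r$ distinct particles, one in each, is at most $\prod_i(C\lambda^4N|J_i|)$.*

*Proof.* Condition on the particles outside $J$ and on the labels in each of its intervals. This determines whether $\mathcal E_\lambda$ holds.

On $\mathcal E_\lambda$, the density of one particle in $J$, given all others, is proportional to $|P|^\beta e^V$. Here $P$ is a polynomial of degree at most $\lambda$, formed from the particles within $1/N$ of $J$, and $|V'|\le C\lambda N$. On an interval of length $L/(\lambda N)$, the factor $e^V$ varies by a bounded ratio. By Markov's polynomial inequality, $|P|$ exceeds half its maximum on a fraction $c\lambda^{-2}$ of that interval. The conditional density is thus at most $C\lambda^3N$. There are at most $\lambda^r$ choices of labels. ∎

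The event $\mathcal E_N$ always holds. In particular $\mathbb En$ is $CN^5$-Lipschitz on $[-3,3]$.

### B. Resolvent method

For $\eta=\operatorname{Im}z>0$, put $G(z)=\sum_i(z-x_i)^{-1}$ and $g(z)=G(z)-Nz$. Define the deterministic function
$$Q(z)=z^2-2+\frac{1-2\mathbb EM_2/N-2z\,\mathbb EM_1/N}{z^2-L^2}=z^2-2+\frac{\mathsf p_+}{z-L}+\frac{\mathsf p_-}{z+L}.$$
This is a finite-$N$ version of the discriminant in the resolvent equation of [1]. The *pressures* $\mathsf p_\pm$ are bounded by Lemma 1.

**Lemma 3.** *In every sector,*
$$|g^2-N^2Q|\prec\frac{|g|}\eta+\frac1{\eta^2}+\frac{N(1+|z|)}{|z^2-L^2|}.$$

The proof is an integration by parts along a vector field that vanishes at the walls. It is given in Appendix A. The next lemma is the chemical equilibrium between the two outer regions.

**Lemma 4.** *In a balanced sector, $|\mathsf p_++\mathsf p_-|\le C(\ln N)^4/N$ and $|j|\le C\ln^5N$.*

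*Proof.* Put $\mathsf R_i=\prod_{l\ne i}|x_i+x_l|/|x_i-x_l|$. Reflecting the single particle $x_i$ preserves $\{N_{\mathcal I}=k\}$ and multiplies (1) by $\mathsf R_i^\beta$. Hence $\sum_i\mathsf R_i^\beta$ has mean $N$ given $N_{\mathcal I}=k$, and mean at most $Ne^{\ln^4N}$ in a balanced sector.

By this and Lemmas 1–3, the sector contains a configuration with the following properties:

- $\max_i\mathsf R_i\le e^{C\ln^4N}$ and $\sum|x_i|\le CN$;
- no particle lies within $N^{-7}$ of a wall;
- $|g(\mathrm i)^2-N^2Q(\mathrm i)|\le CN$.

For this configuration let $\varphi(z)=\sum_l[\ln(z+x_l)-\ln(z-x_l)]$. Partial fractions give
$$e^{\varphi(z)}=1+\sum_i\frac{\pm2x_i\mathsf R_i}{z-x_i}.$$
So $\operatorname{Re}\varphi\le C\ln^4N$ for $\eta\ge N^{-10}$. Since $\operatorname{Re}\varphi(-\bar z)=-\operatorname{Re}\varphi(z)$, the bound holds for $|\operatorname{Re}\varphi|$. Therefore $|\varphi'|\le C(\ln N)^4/\eta$ for $\eta\ge2N^{-10}$.

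Now $\varphi'(\mathrm i)=-2\operatorname{Re}g(\mathrm i)$, $|g(\mathrm i)|\le2N$, and $\operatorname{Im}Q(\mathrm i)=-(\mathsf p_++\mathsf p_-)/(1+L^2)$. This proves the first claim.

For the second, note that $\operatorname{Im}\varphi(L+\mathrm i0)=-\pi j$ and $|\varphi(L+\mathrm iN^3)|\le C$. Integrate $\varphi'$ between these points, using $|\varphi'|\le2N^8$ below height $2N^{-10}$. ∎

For the rest of Section III the sector is balanced. Write $\mathsf p=\mathsf p_+$, and fix a small constant $c_0>0$.

**Lemma 5.** *Uniformly in the upper half-plane, $\ \operatorname{Im}g+N|\operatorname{Im}\sqrt Q|\prec1/\eta$.*

*Proof.* Let $\Gamma=\max(|g|,N|Q|^{1/2})$. We claim that the last term in Lemma 3 is at most $C\Gamma/\eta$.

Away from the walls this follows from $|g|\ge N\eta$. In a small fixed neighborhood of $L$ it follows from $|Q|\ge c\eta/|z-L|$. If $|\mathsf p|>c_0$, that inequality holds because the pole dominates. If $|\mathsf p|\le c_0$, it holds because $(z-L)Q$ is real on the real axis and has derivative close to $L^2-2$. By Lemma 4 the other wall is treated in the same way.

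Put $\Delta=\min_\pm|g\pm N\sqrt Q|$. Then
$$\Delta\max(\Gamma,\Delta)\le|g^2-N^2Q|\prec\Gamma/\eta+\eta^{-2},$$
so $\Delta\prec1/\eta$. The lemma follows since $\operatorname{Im}g<0$. ∎

### C. Rigidity

The coordinate
$$s=\ln\Big|\frac{L+x}{L-x}\Big|$$
maps each of the two *sides*, $(-L,L)$ and $\{|x|>L\}\cup\{\infty\}$, onto $\mathbb R$. For $|s|\ge1$ the distance to the nearest wall is comparable to $e^{-|s|}$. We regard functions on a side as functions of $s$, and write $\langle f_1,f_2\rangle=\int f_1f_2\,ds$.

Define a weak norm by
$$\|h\|=\sup_{m\in\mathbb Z}\ (1+|m|)^{-3}\sup\big\{|\langle h,f\rangle|:\ \operatorname{supp}f\subset[m-1,m+1],\ |f'|\le1\big\}.$$
For a function on both sides we take the larger of its two norms. A partition of unity gives
$$|\langle h,f\rangle|\le C\|h\|\sum_m(1+|m|)^3\|f\|_{W^{1,\infty}[m-1,m+1]}.\tag{3}$$

Let $\mu$ have density $\rho=\frac1\pi\sqrt{(-Q)_+}$, and put $F(x)=N\mu(-\infty,x]$.

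**Lemma 6.**

*(i) We have $\|n-\mathbb En\|\prec1$. For some $C_1$, with probability at least $1-e^{-\ln^6N}$, $\ |n-\mathbb En|\le(\ln N)^{C_1}$ throughout $[-2,2]$.*

*(ii) If $|\mathsf p|\le c_0$, there is a number $h_*$ such that $\|\mathbb En-F-h_*\|\le C$, and $|\mathbb En-F-h_*|\le C\ln N$ on $[-2,2]$.*

*(iii) Uniformly over balanced sectors, $\sup|\mathbb En-F|=o(N)$.*

*Proof.* If $|\mathsf p|\le c_0$, the quartic $(z^2-L^2)Q$ has four real roots, near $\pm L$ and $\pm\sqrt2$. The branch $\sqrt Q=z-1/z+O(z^{-2})$ is then analytic in the upper half-plane. Its boundary imaginary part is positive on each interval where $Q<0$, by continuity from $\mathsf p_\pm=0$. So $\mu$ is a probability measure with Stieltjes transform $z-\sqrt Q$.

Let $h=n-\mathbb En$ in (i) and $h=\mathbb En-F$ in (ii). Put $\phi(z)=\int\ln(z-x)\,dh(x)$. The boundary value of $-\operatorname{Im}\phi/\pi$ is $h$.

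Lemma 5 gives $\operatorname{Im}\phi'\prec1/\eta$. Poisson's formula on a circle of radius $\eta/2$ gives $\phi''\prec\eta^{-2}$, and integration from $\mathrm i\infty$ gives $\phi'\prec1/\eta$. Thus $\phi(z)-\phi(\mathrm i)$ is bounded, in the sense of $\prec$, by the hyperbolic distance from $z$ to $\mathrm i$. In the strip coordinate $w=\ln\frac{L+z}{L-z}$ this reads
$$\phi(z)-\phi(\mathrm i)\prec1+|\operatorname{Re}w|+|\ln\sin\operatorname{Im}w|.$$

Set $h_*=-\operatorname{Im}\phi(\mathrm i)/\pi$. Replace a boundary segment by the other three sides of a rectangle. Cauchy's theorem gives
$$\int_{m-1}^s(h-h_*)\prec1+|m|\qquad(|s-m|\le1).$$
Integrate by parts against the test functions and sum over $m$ with the weights. This gives $\|h-h_*\|\prec1$. In case (i), $h_*\prec1$ by Lemma 1.

The same argument in the $z$-plane shows that averages of $h-h_*$ over intervals of length $N^{-10}$ in $[-3,3]$ are $\prec\ln N$. The pointwise claims follow because $n$ is monotone, while $\mathbb En$ and $F$ vary by $O(1)$ on such intervals. In (i) we also use a union bound.

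For (iii), pass to a subsequence along which the pressures and the measures $N^{-1}d\,\mathbb En$ converge. The measures are tight by Lemma 1. By Lemma 5 the limit has Poisson integral $(|\operatorname{Im}\sqrt Q|-\eta)/\pi$, with the limiting $Q$. This grows at most like $\eta^{-1/2}$ at the walls and is continuous up to the boundary elsewhere. Hence the limit is $\frac1\pi\sqrt{(-Q)_+}\,dx$. ∎

### D. Opening of the gap

Put
$$\epsilon_0=\frac{(\ln N)^{C_1+20}}N,\qquad\epsilon=\max(|\mathsf p|,\epsilon_0),\qquad\mathcal L=3+\ln^+\frac1\epsilon .$$
Call the sector *critical* if $|\mathsf p|\le\epsilon_0$, and *gapped* otherwise. Let $B$ be the outer side if $\mathsf p\ge0$ and the inner side if $\mathsf p<0$. Let $A$ be the other side.

**Lemma 7.** *(i) $\ln\Xi=\mathcal L+O(\ln\mathcal L)$.*

*(ii) In a gapped sector, with probability at least $1-e^{-\ln^5N}$, no particle of $B$ lies within $r=c_1\epsilon/\mathcal L^2$ of a wall. Here $c_1>0$ is a small constant.*

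*Proof.* (i) Suppose $|\mathsf p|\le c_0$. Lemma 6(ii) gives $k=N\mu(\mathcal I)+O(\ln N)$. Expand the square root in $\rho$ at distances greater than $C|\mathsf p_\pm|$ from the walls, and use Lemma 4. This gives
$$\frac{k-\bar k}N=\frac{\mathsf p\ln(1/|\mathsf p|)}{\pi\sqrt{2-L^2}}+O\Big(|\mathsf p|+\frac{\ln^5N}N\Big),$$
which agrees with the relation in [1] and implies (i).

Suppose $|\mathsf p|>c_0$. In a limit as in Lemma 6(iii) we have $-Q=2-x^2+2L\mathsf p/(L^2-x^2)$. Throughout $\mathcal I$ this lies strictly on one side of $2-x^2$. Hence $|k-\bar k|\ge cN$, and both sides of (i) are bounded.

(ii) Fix a wall and all particles but one. Let $w(t)$ be the weight of the remaining particle at distance $t$ from the wall, on the side $B$. Let $d_l$ be the distances of the fixed particles lying in that direction. Let $\mathsf n$ count the particles of $A$ within $r$ of the wall. For $0<t<r$,
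$$\frac1r\int_{2r}^{3r}\ln\frac{w(t')}{w(t)}\,dt'\ \ge\ \beta\,\mathsf n\ln\frac32-C\sum_l\frac r{r+d_l}-CNr.\tag{4}$$

Near the wall, $\rho$ is bounded on $B$. On $A$ it is at least $c\sqrt{\epsilon/t}$ at distances $t\le r$. On the event of Lemma 6(i), the right side of (4) is therefore at least
$$cN\sqrt{\epsilon r}-CNr\ln(1/r)-o(N\epsilon/\mathcal L).$$
Here we used Lemma 6(ii) if $|\mathsf p|\le c_0$, and Lemma 6(iii) otherwise. For small $c_1$ this exceeds $c'N\epsilon/\mathcal L\ge\ln^6N$.

Jensen's inequality now gives $\int_0^rw\le e^{-\ln^6N}\int_{2r}^{3r}w$. Sum over particles and walls. ∎

## IV. Dividing the wave function into cells

### A. Operator inequalities

Assume $\alpha_0\le1/2$ and put $q=2\alpha_0$. For the Schatten quasi-norms with $p\ge q$, the quantity $\|\cdot\|_p^q$ is subadditive. We use three further facts.

*Splitting.* Partition one variable of a kernel into cells. Let $T_c$ be the pieces and $w_c=\|T_c\|_2^2/\|T\|_2^2$ their weights. With $H_\alpha$ the classical Rényi entropy,
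$$\inf_cS_\alpha(T_c)\le S_\alpha(T)\le\sup_cS_\alpha(T_c)+H_\alpha(w).\tag{5}$$
Indeed, one reduced density matrix is the mixture $\sum w_c\varrho_c$. The lower bound is the triangle inequality for $\|\cdot\|_\alpha$, which is reversed on positive operators when $\alpha<1$. The upper bound is the Rotfel'd–McCarthy inequality $\operatorname{Tr}(\sum X_c)^\alpha\le\sum\operatorname{Tr}X_c^\alpha$, valid for $X_c\ge0$ and $\alpha<1$ and reversed for $\alpha>1$ [14].

*Multipliers.* Let $|E|_q$ be the infimum of $\sum_i(\|a_i\|_\infty\|b_i\|_\infty)^q$ over representations $E(x,y)=\sum_ia_i(x)b_i(y)$. If $|E|_q$ is small, expanding the exponential shows that the pointwise product $e^ET$ satisfies
$$\|e^ET\|_p=(1+O(|E|_q))\|T\|_p\qquad(p\ge q).\tag{6}$$

*Rare events.* Suppose $\|T\|_2\le1$ and $\|T\|_{q/2}\le\Gamma$ with $\Gamma\ge1$. Let $T'$ be the restriction of the kernel to a product set. Hölder's inequality gives
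$$\|T'\|_q\le\Gamma\,\|T'\|_2^{1/2}.\tag{7}$$

### B. Fixing the field across the walls

From now on $x$ and $y$ denote whole configurations on $A$ and $B$. In unbalanced sectors the sides may be named arbitrarily. Within a sector, the restriction $n_x$ of $n$ to $A$ depends only on $x$, and similarly for $n_y$.

In logarithmic coordinates the measure $dx'dx''/(x'-x'')^2$ becomes $ds\,dt/4\sinh^2\frac{s-t}2$ on one side. Across the two sides it becomes $K(s-t)\,ds\,dt$, where
$$K(s)=\frac1{4\cosh^2(s/2)}.$$
We also write $K$ for convolution by this function. Two integrations by parts give, for any $x^*,y^*$ in the sector,
$$\Psi(x,y)=\frac{\Psi(x,y^*)\Psi(x^*,y)}{\Psi(x^*,y^*)}\exp\Big(\frac\beta2\big\langle n_x-n_{x^*},K(n_y-n_{y^*})\big\rangle\Big).\tag{8}$$

The function $K$ is analytic for $|\operatorname{Im}s|\le3$, where it and its derivatives are $O(e^{-|\operatorname{Re}s|})$. Let $\mathbb D_m=\{|s-m|\le2\}$. If $\|f_x\|\le\lambda$ and $V_y$ is analytic on these discs, then
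$$\big|\langle f_x,V_y\rangle\big|_q\le C\lambda^q\sum_m(1+|m|)^{3q}\sup_y\sup_{\mathbb D_m}|V_y|^q.\tag{9}$$
To see this, insert a partition of unity by hat functions and expand $V_y$ in a Taylor series about each integer.

Let $3\le R\le\lambda$ and $0<\tau<1/\lambda$. Call a particle of $B$ *close* if its coordinate satisfies $|s|>R$. Cut $\{|s|>R\}$ into bins of length comparable to $\tau(1+|s|)^{-3}$. The *pattern* of $y$ is its list of occupied bins, with multiplicities. Let $\chi$ be the piecewise linear cutoff equal to $1$ on $[-R,R]$ and to $0$ outside $[-R-1,R+1]$.

**Lemma 8.** *Let $\mathcal Y$ be a set of configurations on $B$ with $\|n_y-\mathbb En\|\le\lambda$ and at most $\lambda$ close particles. Suppose that, on all but $\mathsf d$ of the discs $\mathbb D_m$ with $|m|\le R+\ln(1/\tau)$,*
$$|K\chi(n_y-n_{y'})|\le\lambda^C\tau\quad\text{for all }y,y'\in\mathcal Y.\tag{10}$$
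*Then each pattern can be split into at most $\exp(C\mathsf d\ln^2(1/\tau))$ cells with the following property. For $y,y^*$ in one cell and any family with $\|f_x\|\le2\lambda$,*
$$\big|\langle f_x,K(n_y-n_{y^*})\rangle\big|_q\le C\lambda^C\tau^{q/2}.$$

*Proof.* The function $K\chi(n_y-\mathbb En)$ is bounded by $\lambda^C$ on discs of radius $3$. On each exceptional disc, record its first $C\ln(1/\tau)$ Taylor coefficients to precision $\tau^C$. This defines the cells. Within a cell, (10) holds on the exceptional discs too.

For $|m|>R+\ln(1/\tau)$, the left side of (10) is at most $\lambda^Ce^{R-|m|}$.

Finally, $(1-\chi)(n_y-n_{y^*})$ is bounded by $\lambda$ and supported in the occupied bins. A bin at $s$ contributes at most $C\lambda\tau(1+|s|)^{-3}e^{-|m-s|}$ to the field on $\mathbb D_m$. Insert these three bounds in (9). ∎

### C. A priori bounds

**Lemma 9.** *Fix $q\in(0,1]$.*

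*(a) In every sector and for every $N\ge20$, $\ \|T\|_q\le\exp(C\ln^3N)$.*

*(b) For $3\le R\le\lambda$, the restriction of $T$ to $\{\|n-\mathbb En\|\le\lambda,\text{ no close particles}\}$ has $q$-norm at most $\exp(C(R+\ln\lambda)\ln^2\lambda)$.*

*Proof.* Use Lemma 8 with $\tau=\lambda^{-C'}$ for large $C'$, treating every disc as exceptional. By (8), the kernel on a cell is a rank-one kernel times $e^E$ with $|E|_q$ small. So $\|T_c\|_q\le C\|T_c\|_2$ by (6). Subadditivity proves (b).

For (a), take $\lambda=C''N$ and $R=C''\ln N$. Every configuration then qualifies. By Lemma 2,
$$\sum_{\text{patterns}}\mathbb P(\text{pattern})^{q/2}\le\sum_{i\ge0}\Big(\sum_{\text{bins }J'}(CN^5|J'|)^{q/2}\Big)^i,\tag{11}$$
where $|J'|$ is the Euclidean length. The inner sum is at most $C\tau^{-1}R^3(N^5e^{-R})^{q/2}$, which is below $1/2$ for large $C''$. ∎

We can now prove Theorem 2 when $\mathcal L$ is bounded. The sector is then gapped. Choose a constant $R$ such that close particles lie within $r$ of a wall.

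The part of $T$ with close particles has bounded $q$-norm, by Lemma 7(ii), Lemma 9(a) and (7). Split the rest into dyadic shells $\lambda/2<\|n-\mathbb En\|\le\lambda$, starting from the set $\{\|n-\mathbb En\|\le R\}$. Each shell is a union of two product sets. By Lemmas 6(i) and 9(b) and by (7), its $q$-norm is at most
$$C\exp\big(-c\lambda^c+C(R+\ln\lambda)\ln^2\lambda\big).\tag{12}$$
Hence $\|T\|_q\le C$, and $0\le S_\alpha\le S_{\alpha_0}\le C$. This is the area law.

## V. Calculation of the entropy

Consider a balanced sector with $\mathcal L$ large. Then $|\mathsf p|\le c_0$, and we put $h=n-F-h_*$.

Let $\Lambda=\mathcal L^{C_2}$, with $C_2\ge2$ so large that $\Lambda^c\ge\mathcal L^5$ for the exponent $c$ in (12). Put
$$\tau=\Lambda^{-\gamma},\qquad\Omega=\gamma\ln\Lambda,\qquad R=\mathcal L+\gamma^2\ln\Lambda .$$
The large constant $\gamma$ is chosen last, and $\mathcal L$ is taken large in terms of $\gamma$. The exponents in $\Lambda^C$ never depend on $\gamma$, although constants in terms such as $O(\ln^3\Lambda)$ may. A quantity is *negligible* if it is $O(\Lambda^C\tau)$.

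It suffices to treat $|\alpha-1|\ge1/\mathcal L$. Indeed, $S_\alpha$ is monotone in $\alpha$, and the claimed main term varies by $O(1)$ over the omitted range. For such $\alpha$, relative errors $O(1/\mathcal L)$ in the Schatten norms change $S_\alpha$ by $O(1)$.

### A. Collective modes

On each side, the set $\Omega\le|s|\le\mathcal L-\Omega$ consists of two *windows* of length $\ell=\mathcal L-2\Omega$. They cover the scales between the width of the gap and the size of the trap.

On each window $[s_0,s_0+\ell]$ take the functions
$$e_a(s)=\sqrt{2/\ell}\,\sin\omega_a(s-s_0),\qquad\omega_a\in\tfrac\pi\ell\{1,2,\dots\},\quad\omega_a\le\Omega,$$
extended by zero. Their total number $d$ on a side is at most $\Lambda$.

Let $\theta(s)=\theta_0(\Lambda s)$, where $\theta_0$ is a fixed smooth function increasing from $0$ to $1$ on $[0,1]$ and constant elsewhere. Put
$$\psi_a=\theta(s-s_0)\,\theta(s_0+\ell-s)\,e_a,\qquad\psi_u=\sum_au_a\psi_a .$$
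Since $|\sum u_ae_a|^2\le C\Omega|u|^2$, the matrices $\mathsf G=(\langle\psi_a,e_b\rangle)$ and $(\langle\psi_a,\psi_b\rangle)$ are within $C\Omega/\Lambda$ of the identity.

Besides $K$ we need the operator
$$Df(s)=f(s)+\mathrm{PV}\!\!\int\frac{f(s)-f(t)}{4\sinh^2\frac{s-t}2}\,dt .$$
The Fourier symbols are $\hat D(\omega)=\pi\omega\coth\pi\omega$ and $\hat K(\omega)=\pi\omega/\sinh\pi\omega$. Define $\mathsf A=(\langle\psi_a,D\psi_b\rangle)$, $\mathsf B=(\langle\psi_a,K\psi_b\rangle)$ and
$$\mathcal G(u,v)=\exp\Big(-\frac\beta4\big(u\cdot\mathsf Au+v\cdot\mathsf Av-2u\cdot\mathsf Bv\big)\Big).$$

**Lemma 10.**

*(i) For $\mathsf O\in\{1,K,D\}$, the map $f\mapsto(\langle f,\mathsf O\psi_a-\hat{\mathsf O}(\omega_a)e_a\rangle)_a$ has norm at most $\Lambda^C$ from $\|\cdot\|$ to $\mathbb R^d$. Up to a negligible map it has rank $O(\ln^2\Lambda)$.*

*(ii) Suppose $\|f\|\le\Lambda^C$ and $\langle f,e_a\rangle=0$ for all $a$. Then $Kf$ is negligible on $\mathbb D_m$ whenever $m$ lies in a window at distance at least $\Omega$ from its ends.*

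*(iii) We have $\mathsf B\ge0$ and $\mathsf A-\mathsf B\ge c\ell^{-2}$. Uniformly in $\alpha\ge\alpha_0/2$,*
$$S_\alpha(\mathcal G)=\frac\ell6\Big(1+\frac1\alpha\Big)+O(\ln^3\Lambda).$$

The proof is in Appendix B.

### B. Moving the particles

On the windows, the distance to the wall lies between $c\epsilon/\tau$ and $C\tau$. The formula for $\rho$ and the bound $N\epsilon\ge1$ give
$$|\partial_sF|\ge c/\tau,\qquad|\partial_s^iF|\le C_i|\partial_sF|,\qquad|\partial_s\ln\rho|\le C\tau.\tag{13}$$

For $|u|\le\Lambda^C$, define $\Theta_u$ on the windows of one side by $F\circ\Theta_u=F+\psi_u$, and as the identity elsewhere. Let $\Phi_u=\Theta_u^{-1}$. By (13), both maps differ negligibly from the identity in any fixed $C^i$ norm in $s$. Their $u$-derivatives are negligible too.

Moving each particle by $\Phi_u$ changes $h$ into
$$h\circ\Theta_u+\psi_u.\tag{14}$$
A change of variables in (3) shows that composition with either map increases $\|h\|$ by at most a constant factor. For $\|h\|\le\Lambda^C$ it also gives
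$$|\langle h\circ\Theta_u-h,f\rangle|\le\Lambda^C\tau\,\|f\|_{C^2(\text{windows})}.\tag{15}$$

**Lemma 11.** *Let $\|h\|,|u|\le\Lambda^C$. The logarithm of the Jacobian of $x\mapsto\Phi_ux$ is negligible. Up to a negligible error,*
$$\ln\frac{\Psi(\Phi_ux,y)}{\Psi(x,y)}=-\frac\beta2\Big(\frac12u\cdot\mathsf Au+\langle h_x,D\psi_u\rangle-\langle h_y,K\psi_u\rangle\Big).$$
*The same holds with the sides exchanged.*

*Proof.* Here $X,X'$ denote points of the original line, and primes on functions denote $X$-derivatives. With $\nu=dh$, the logarithm of the Jacobian is
$$\sum_i\ln\Phi_u'(x_i)=\int\ln\Phi_u'\,d\nu+\int\big[N\rho\ln(N\rho)-(N\rho+\psi_u')\ln(N\rho+\psi_u')\big]dX .$$
The first term is negligible by (3). The second equals $\int\psi_u\,d\ln\rho+O\big(\int\psi_u'^2/(N\rho)\,dX\big)$, which is negligible by (13).

Up to a constant,
$$\ln|\Psi|=\frac\beta4\iint_{X\ne X'}\ln|X-X'|\,d\nu\,d\nu-\frac{\beta N}2\int\zeta\,dn,$$
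where $\zeta(X)=X^2/2-\int\ln|X-X'|\,d\mu$. On the windows $\zeta'=\operatorname{Re}\sqrt Q=0$, so the last term does not change.

By (14), $\nu$ becomes $(\Phi_u)_*\nu+d\psi_u$. The self-energy of the first summand differs from that of $\nu$ by
$$\iint\ln\frac{\Phi_uX-\Phi_uX'}{X-X'}\,d\nu\,d\nu-\sum_i\ln\Phi_u'(x_i).$$
Integrate by parts twice. This pairs $h\otimes h$ with the change, under $\Phi_u$, of the measure $dX\,dX'/(X-X')^2$. In logarithmic coordinates that change has a smooth density, which vanishes unless $s$ or $t$ is in a window. The density and its first two derivatives are $O(\Lambda^C\tau e^{-|s-t|})$. By (3) in each variable, the term is negligible.

For the remaining terms, integration by parts gives
$$\iint\ln|X-X'|\,df\,d\psi_u=-\langle f|_A,D\psi_u\rangle+\langle f|_B,K\psi_u\rangle .$$
Apply this to $f=h\circ\Theta_u$ and to $f=\psi_u$, and use (15). ∎

We now make $u$ a coordinate. Put $\xi(x)=(\langle h_x,e_a\rangle)_a$, a $C^1$ function of the positions. For $\|h_x\|,|u|\le\Lambda^C$,
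$$\xi_a(\Theta_ux)=\big\langle h_x-\psi_u,\ (e_a\circ\Theta_u)\,\partial_s\Theta_u\big\rangle .$$
So $\partial_u\xi(\Theta_ux)=-\mathsf G$ up to a negligible error, and this matrix is within $1/4$ of minus the identity. The map $u\mapsto\xi(\Theta_ux)$ is therefore injective on the ball considered, and it has a zero with $|u|\le2|\xi(x)|$.

Consequently there is a power $\Lambda_1=\Lambda^C$ such that every $x$ with $\|h_x\|\le2\Lambda$ can be written as
$$x=\Phi_ux^0,\qquad|u|\le\Lambda_1,\qquad x^0\in\Sigma_A:=\{\xi=0,\ \|h\|\le\Lambda_1\}.$$
Fix a larger power $U=\Lambda^{C'}$. The map $(u,x^0)\mapsto\Phi_ux^0$ is injective on $\{|u|\le U\}\times\Sigma_A$. By the coarea formula and Lemma 11,
$$dx=(1+\text{negligible})\,\det\mathsf G\ du\ \delta(\xi(x^0))\,dx^0.\tag{16}$$

Define $y=\Phi_vy^0$ and $\Sigma_B$ in the same way. In a gapped sector, also require configurations in $\Sigma_B$ to have no close particles. The product of the two images is the *core*, and $T^{\rm core}$ is the restriction of $T$ to it. Throughout the core, $\|h\|\le\Lambda^C$.

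The complement of the core satisfies
$$\|T-T^{\rm core}\|_q\le e^{-\mathcal L^2}.\tag{17}$$
In a critical sector $\mathcal L\ge\frac12\ln N$, and (17) follows from Lemma 6, Lemma 9(a) and (7). In a gapped sector, the same argument with Lemma 7(ii) removes the close particles. The rest of the complement lies in the shells with $\lambda\ge2\Lambda$ and meets each in boundedly many product sets. Summing (12) proves (17).

### C. The wave function on a cell

We first count the particles near a wall in a critical sector. Monotonicity of $n$, the bound $\|h\|\le\Lambda^C$ and Lemma 6(ii) show that, for $1/N\le t\le c$, at most $CN(t+\sqrt{\epsilon t})+\Lambda^C$ particles lie within $t$ of a wall. So the event $\mathcal E_\lambda$ of Lemma 2, for the two intervals of $B$ next to the walls, holds on the core with $\lambda=\Lambda^C$. In particular there are at most $\Lambda^C$ close particles.

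In either type of sector, apply Lemma 8 to $\Sigma_B$. By Lemma 10(ii), only $O(\ln\Lambda)$ discs are exceptional.

Next, subdivide both $\Sigma_A$ and $\Sigma_B$ so that the numbers $\langle h,K\psi_a\rangle$ and $\langle h,D\psi_a\rangle$ vary negligibly on each cell. Since $\xi=0$, Lemma 10(i) shows that $\exp O(\ln^3\Lambda)$ subdivisions suffice.

The weights of the resulting cells satisfy
$$H_\alpha(w)\le H_{\alpha_0}(w)=O(\ln^3\Lambda).\tag{18}$$
On $A$, and on $B$ in a gapped sector, this is just the count of cells. On $B$ in a critical sector we must also sum over patterns. We use (11) with $\Lambda^CN$ in place of $N^5$. The inner sum is at most $\Lambda^{C+\gamma-\alpha_0\gamma^2}$, which is below $1/2$ for large $\gamma$.

Fix one cell on each side, with representatives $x^*\in\Sigma_A$ and $y^*\in\Sigma_B$. We insert $x=\Phi_ux^0$ and $y=\Phi_vy^0$ in (8).

By Lemma 11 and the choice of cells,
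$$\Psi(x,y^*)=\Psi(x^0,y^*)\exp\Big(-\frac\beta4u\cdot\mathsf Au+b\cdot u+\text{negligible}\Big).$$
The vector $b$ is constant on the cell, and $|b|\le\Lambda^C$ with an exponent independent of $U$. The error depends only on $(u,x^0)$. The factor $\Psi(x^*,y)$ has the same form, with a vector $b'$.

For the exponent in (8), write $n_x-n_{x^*}=\psi_u+f$ and $n_y-n_{y^*}=\psi_v+\tilde f$. Then
$$\big\langle n_x-n_{x^*},K(n_y-n_{y^*})\big\rangle=u\cdot\mathsf Bv+\sum_av_a\langle f,K\psi_a\rangle+\langle n_x-n_{x^*},K\tilde f\rangle .$$
Each $\langle f,K\psi_a\rangle$ is negligible, by (14), (15) and the choice of cells. In the last term,
$$\tilde f=(h_{y^0}\circ\Theta_v-h_{y^0})+(n_{y^0}-n_{y^*}).$$
The first part is controlled by (15) and (9), and the second by Lemma 8.

Including the Jacobians (16), the kernel on the pair of cells is therefore
$$a(x^0)\,a'(y^0)\ \mathcal G(u,v)\,e^{b\cdot u+b'\cdot v}\,\mathbf 1_{|u|,|v|\le U}\ e^{E},\qquad|E|_q\le\Lambda^C\tau^{q/2}\le\Lambda^{-1},\tag{19}$$
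for some functions $a,a'$.

The factor $a(x^0)a'(y^0)$ has rank one and carries no entropy. By Lemma 10(iii), the linear terms translate $\mathcal G$ by at most $\Lambda^C$ and multiply it by a constant, which does not change its entropy.

Choose the power $U$ so large that the indicator removes at most a fraction $e^{-\Lambda}$ of the squared Gaussian. For the normalized Gaussian, Lemma 10(iii) gives $\|\mathcal G\|_{q/2}\le e^{C\mathcal L}$ and $\|\mathcal G\|_\infty\ge e^{-C\mathcal L}$. By (7), the indicator changes each norm with $p\ge q$ by a relative amount $O(1/\mathcal L)$. By (6), so does $e^E$.

Thus every pair of cells of positive weight has entropy $S_\alpha(\mathcal G)+O(1)$.

### D. Proof of the theorems

Apply (5) first to the cells of $B$ and then to those of $A$. With (18) and Lemma 10(iii), this gives
$$S_\alpha(T^{\rm core})=\frac{\mathcal L}6\Big(1+\frac1\alpha\Big)+O(\ln^3\mathcal L).$$
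The case $\alpha=\infty$ shows that $\|T^{\rm core}\|_\infty\ge e^{-C\mathcal L}$. By (17), the same entropy formula then holds for $T$. Together with Lemma 7(i) and the bounded case in Section IV C, this proves Theorem 2.

For Theorem 1, normalize $T_k$ and split its outer variable according to $j$. By Lemma 4 there are at most $C\ln^5N$ balanced sectors. By (5) and Theorem 2, their union has the entropy claimed in Theorem 1, and its operator norm is at least $N^{-C}$.

By Lemma 9(a), the other sectors together have $q$-norm at most $e^{-c\ln^4N}$. They change the entropy by $O(1)$ when $|\alpha-1|\ge1/\ln N$. Monotonicity in $\alpha$ covers the remaining values. ∎

## VI. Conclusions

We have determined the leading entanglement entropy of the trapped gas after any outcome of a particle count in $[-L,L]$, for every $\beta>0$. The entropy is carried by density modes at distances from the walls between the width of the gap and the size of the trap. A typical outcome leaves all these scales, down to the interparticle spacing. An atypical outcome opens the gap found in [1] and removes the scales below it. In balanced sectors, the logarithm in the rate function (2) is thus, to leading order, three times the von Neumann entropy.

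Our results are for the harmonic trap and a fixed symmetric interval, and they do not identify subleading terms. We expect that the term $\ln\ln N$ in Theorem 1 can be removed. By (5), this is a question about the classical distribution of the imbalance $j$.

## Appendix A. Proof of Lemma 3

Put $\Pi=z^2-L^2$ and
$$f(x)=\frac1{z-x}-\frac{z+x}\Pi,\qquad\mathsf X=\sum_if(x_i)\partial_i .$$
Since $f(\pm L)=0$, the field $\mathsf X$ is tangent to all faces of the sector. Integration by parts gives $\mathbb E[\mathcal N\mathcal F]=\mathbb E[\mathsf X\mathcal F]$ for smooth $\mathcal F$ of polynomial growth, where
$$\mathcal N=-\beta\sum_{i<l}\frac{f(x_i)-f(x_l)}{x_i-x_l}+\beta N\sum_ix_if(x_i)-\sum_if'(x_i).$$
Direct substitution yields
$$-\frac2\beta\mathcal N=g^2-N^2\Big(z^2-2+\frac{1-2M_2/N-2zM_1/N}\Pi\Big)+\Big(1-\frac2\beta\Big)\Big(G'+\frac N\Pi\Big).\tag{A1}$$

Define
$$W=\frac{\sqrt{|g|^2+\eta^{-2}}}\eta+\frac{(N+M_2)(1+|z|)}{|\Pi|}.$$
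We have $N+\sum_i|z-x_i|^{-2}=|\operatorname{Im}g|/\eta\le W$. Hence $N$, $|G|$, $|G'|$ and $\eta^{-2}$ are all at most $W$.

Also $|\Pi|\ge c\eta(1+|z|)$ and $|f(x)|\le C/\eta+|z-x|/|\Pi|$. These bounds give
$$|\mathsf XG|\le CW/\eta,\qquad|\mathsf XG'|\le CW/\eta^2,$$
and the same bounds hold for $\mathsf X\bar G$ and $\mathsf X\bar G'$. Next,
$$\mathsf XM_1=G-\frac{Nz+M_1}\Pi,\qquad\mathsf XM_2=2\Big(zG-N-\frac{zM_1+M_2}\Pi\Big),$$
so $|\mathsf XM_1|\le CW$ and $|\mathsf XM_2|\le C(1+|z|)W$. Since $(1+|z|)^2/|\Pi|\le CW$, it follows that
$$|\mathsf XW|+|\mathsf X\mathcal N|+|\mathsf X\bar{\mathcal N}|\le CW^2.$$

Put $Z=\mathcal N/W$ and take $\mathcal F=W^{-1}Z^{r-1}\bar Z^r$. Then
$$\mathbb E|Z|^{2r}\le Cr\,\mathbb E\big(|Z|^{2r-1}+|Z|^{2r-2}\big).$$
By Hölder's inequality $\|Z\|_{L^{2r}}\le Cr$, so $\mathcal N\prec W$. Finally, Lemma 1 allows us to replace $M_1,M_2$ in (A1) by their means, and gives $N+M_2\prec N$. ∎

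## Appendix B. Proof of Lemma 10

(i) For $|\omega|\le\Lambda$ and $|\operatorname{Im}\omega|\le1/2$, put
$$r_\omega(s)=\mathsf O(\theta\sin\omega\,\cdot)(s)-\hat{\mathsf O}(\omega)\mathbf 1_{s>0}\sin\omega s .$$
The function $\sin\omega s$ is an eigenfunction of $\mathsf O$, and the kernel of $\mathsf O$ decays like $e^{-|s|}$. Therefore $r_\omega$ is Lipschitz in $s$, analytic in $\omega$, and satisfies $|r_\omega|+|r_\omega'|\le\Lambda^Ce^{-|s|}$. Moreover
$$\mathsf O\psi_a-\hat{\mathsf O}(\omega_a)e_a=\sqrt{2/\ell}\,\big(r_{\omega_a}(s-s_0)\pm r_{\omega_a}(s_0+\ell-s)\big).$$
Cover $[0,\Omega]$ by intervals of length $1/2$. On each, replace $r_\omega$ by its Taylor polynomial in $\omega$ of degree $C\ln(1/\tau)$. By (3) the error is negligible, and only $O(\ln^2\Lambda)$ functions of $s$ remain.

(ii) Translate the window to $[0,\ell]$. For $s$ in it and $|\operatorname{Im}t|\le2$, Poisson summation gives
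$$\frac2\ell\sum_{\omega\in\frac\pi\ell\mathbb N}\hat K(\omega)\sin\omega t\,\sin\omega s=\sum_{i\in\mathbb Z}\big[K(t-s+2i\ell)-K(t+s+2i\ell)\big].$$
The frequencies above $\Omega$ contribute $O(e^{-\Omega})=O(\tau)$ in $C^1$, because $\pi-2>1$. For the stated values of $t$, the terms on the right other than $K(t-s)$ are also $O(\tau)$. Outside the window, $K(t-s)$ is $O(\tau)$ and decays exponentially. So $K(t-\cdot)$ is a combination of the $e_a$ plus a Lipschitz remainder, whose pairing with $f$ is negligible by (3).

(iii) We have $0\le\hat K\le1$ and $\hat D-\hat K=\pi\omega\tanh(\pi\omega/2)$. The support of $\psi_u$ has measure at most $2\ell$. Hence at most half of its $L^2$ mass lies at frequencies $|\omega|\le\pi/(4\ell)$. This proves $0\le\mathsf B\le C$ and $\mathsf A-\mathsf B\ge c\ell^{-2}$.

Write the eigenvalues of $\mathsf A^{-1/2}\mathsf B\mathsf A^{-1/2}$ as $\kappa_a=1/\cosh\vartheta_a$. Then $\vartheta_a\ge c/\ell$. By Mehler's formula, the Schmidt probabilities of $\mathcal G$ form a product of geometric distributions with ratios $e^{-2\vartheta_a}$. Thus $S_\alpha(\mathcal G)=\sum_a\sigma_\alpha(\vartheta_a)$, where
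$$\sigma_\alpha(\vartheta)=\frac{\alpha\ln(1-e^{-2\vartheta})-\ln(1-e^{-2\alpha\vartheta})}{1-\alpha}.$$
Uniformly in $\alpha\ge\alpha_0/2$,
$$-\frac1\vartheta\le\sigma_\alpha'(\vartheta)\le0,\qquad\sigma_\alpha(\vartheta)\le Ce^{-c\vartheta}\ln\Big(2+\frac1\vartheta\Big).\tag{B1}$$

Apply part (i) to $f=\psi_u$, for all three operators. It shows that $\mathsf A$ and $\mathsf B$ equal $\operatorname{diag}\hat D(\omega_a)$ and $\operatorname{diag}\hat K(\omega_a)$, up to matrices of rank $O(\ln^2\Lambda)$ and negligible matrices. By the min–max principle, the ordered $\kappa_a$ interlace with the numbers $1/\cosh\pi\omega_a$, up to an index shift $O(\ln^2\Lambda)$ and negligible errors.

By (B1), the index shift changes the entropy by $O(\ln^3\Lambda)$. The negligible errors change it by $O(1)$ for large $\gamma$: use the second bound in (B1) when $\kappa_a\le\sqrt\tau$, and the first otherwise.

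Each frequency occurs once in each window. Comparing the sum with an integral gives
$$S_\alpha(\mathcal G)=\frac{2\ell}{\pi^2}\int_0^\infty\sigma_\alpha(\vartheta)\,d\vartheta+O(\ln^3\Lambda).$$
The integral equals $\frac{\pi^2}{12}(1+1/\alpha)$. ∎
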